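# Optimizing F-Measures: A Short Proof of Asymptotic Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

An F-measure can be optimized by fixing the classifier that is best for the population, or by choosing the labels with the highest expected score on the test set at hand. Ye, Chai, Lee and Chieu (2012) proved that the two approaches are asymptotically equivalent for i.i.d. binary data when the true distribution is known and the positive class has probability $\pi_1>0$. We give a short, self-contained proof of both parts of their theorem. It uses a linearization of the F-measure, three variance bounds and Markov's inequality, and needs neither uniform convergence nor the probability ranking principle. Under the same assumptions, it shows that the two $F_\beta$ scores on $n$ test examples have mean absolute difference at most $10(1+\beta^{-2})/\sqrt{n\pi_1}$. The restriction on ties in the original theorem may be kept or dropped.

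## 1. Introduction

F-measures (van Rijsbergen, 1974) combine precision and recall into one score. The score is a ratio of counts, and there is more than one way to define an optimal prediction for it. The empirical utility maximization (EUM) approach aims at a classifier that labels instances one at a time and has the best population F-measure. The decision-theoretic approach (DTA) of Lewis (1995) inspects all the test instances, then outputs the label vector with the best expected F-measure.

Ye et al. (2012, Theorem 8) showed that the two optima perform alike on large i.i.d. test sets, both in expected score and in realized score. Their proof uses Lewis's probability ranking principle to write the DTA prediction as a threshold rule. The threshold depends on the test set, so they then approximate the expected F-measure uniformly over all thresholds. This takes VC bounds, Hoeffding's inequality and a case analysis, and realized scores need a further argument. Dembczyński et al. (2017) extended the equivalence to metrics satisfying Lipschitz and monotonicity conditions, again through threshold structure and uniform convergence.

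Another line of work replaces the ratio by a linear objective, following Dinkelbach (1967). Parambath et al. (2014) used this idea to reduce F-measure optimization to cost-sensitive classification. The related fact that the optimal threshold is the optimal score divided by $1+\beta^2$ is due to Zhao et al. (2013) and Lipton et al. (2014) for $\beta=1$; see Chzhen (2019) for general $\beta$. The closest recent work is by Kotłowski et al. (2026). They use Dinkelbach's transform and stochastic approximation to build an online algorithm for linear-fractional metrics. Given exact probabilities, its mean score is within $O(n^{-1/2})$ of the mean DTA score. That guarantee concerns means, whereas the theorem of Ye et al. also compares the scores realized on one test set.

In this paper, we prove the whole theorem from a single one-sided bound. Section 2.1 recalls the linearization. Section 2.2 shows that no rule that sees only the test instances is likely to beat the optimal threshold by much. Section 2.3 observes that the DTA prediction does not lose on average, so it is also unlikely to lose by much. This finishes the proof. Section 2.4 is an optional refinement of the confidence level.

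The linearization and Lemma 1 are known, and we reprove them. Bounding label noise conditionally on the instances is also standard (Dembczyński et al., 2017; Schultheis et al., 2023), and the passage from a positive part to an absolute value is the device behind Scheffé's lemma. Our contribution is to combine these so that the form of the DTA prediction never has to be examined.

## 2. Theoretical Analysis

Let $(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d. copies of $(X,Y)$, where $Y\in\{0,1\}$. Write $p(x)=P(1|x)$, and assume throughout that $\beta\in(0,\infty)$ and $\pi_1=P(Y=1)>0$. The symbol $\mathrm E$ denotes the full expectation, and conditioning on $\mathbf x=(x_1,\dots,x_n)$ is always shown. We write $a_+=\max(a,0)$, $\langle a_i\rangle=\frac1n\sum_i a_i$ and $\bar y=\langle y_i\rangle$.

Put $c=\beta^2/(1+\beta^2)$ and $w(s,y)=cy+(1-c)s$. The F-measures of a prediction $\mathbf s\in\{0,1\}^n$ and of a classifier $\theta$ are

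$$F_\beta(\mathbf s,\mathbf y)=\frac{\langle s_iy_i\rangle}{\langle w(s_i,y_i)\rangle},\qquad F_\beta(\theta)=\frac{\mathrm E[\theta(X)Y]}{\mathrm E[w(\theta(X),Y)]}.$$

These are the usual definitions with numerator and denominator divided by $1+\beta^2$. Both lie in $[0,1]$, because $0\le sy\le w(s,y)\le1$ for binary $s,y$. The ratio $0/0$ may be given any fixed value in $[0,1]$.

Let $\mathcal T$ consist of the classifiers $\mathrm I_d(x)=\mathrm I(p(x)>d)$ for $d\in[0,1]$. Let $t^*$ be any maximizer of $F_\beta$ over $\mathcal T$, and let $t^*(\mathbf x)=(t^*(x_i))_i$. A *set classifier* is any measurable map $\mathbf x\mapsto\mathbf s(\mathbf x)\in\{0,1\}^n$. The appendix contains all proofs, including a check that $t^*$ exists.

### 2.1. Linearizing the F-measure

Define

$$F^*=F_\beta(t^*),\qquad \delta=(1-c)F^*,\qquad g(s,y)=sy-F^*w(s,y).$$

The following identities are immediate from the definitions:

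$$\mathrm E[g(\theta(X),Y)]=(F_\beta(\theta)-F^*)\,\mathrm E[w(\theta(X),Y)],\tag{1}$$

$$\langle g(s_i,y_i)\rangle=(F_\beta(\mathbf s,\mathbf y)-F^*)\,\langle w(s_i,y_i)\rangle,\tag{2}$$

$$g(s,y)-g(t,y)=(s-t)(y-\delta).\tag{3}$$

In the case $0/0$, both sides of (2) vanish. The first lemma says that $t^*$ is optimal for the linear score $g$ at almost every instance.

**Lemma 1.** *Almost surely, $(s-t^*(X))(p(X)-\delta)\le0$ for both $s=0$ and $s=1$.*

### 2.2. A One-Sided Bound for Set Classifiers

By Lemma 1, a departure from $t^*$ can improve the linear score only through noise in the labels. A set classifier makes its choices without seeing that noise, which gives the next bound.

**Lemma 2.** *For any set classifier $\mathbf s$ and any $n\ge1$,*

$$\mathrm E\Big[\big(F_\beta(\mathbf s(\mathbf x),\mathbf y)-F_\beta(t^*(\mathbf x),\mathbf y)\big)_+\Big]\le\frac{5(1+\beta^{-2})}{\sqrt{n\pi_1}}.$$

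### 2.3. The Asymptotic Equivalence

Ye et al. take $\mathbf s^*(\mathbf x)$ to be a maximizer of $\mathrm E[F_\beta(\mathbf s,\mathbf y)\mid\mathbf x]$ over the vectors $\mathbf s$ satisfying

$$\{p(x_i):s_i=1\}\cap\{p(x_i):s_i=0\}=\emptyset.\tag{4}$$

When there are several maximizers, one is chosen by any measurable rule.

**Theorem 3.** *Let $\mathbf s^*(\mathbf x)$ maximize $\mathrm E[F_\beta(\mathbf s,\mathbf y)\mid\mathbf x]$, either subject to (4) or over all of $\{0,1\}^n$. Then*

$$\mathrm E\big|F_\beta(\mathbf s^*(\mathbf x),\mathbf y)-F_\beta(t^*(\mathbf x),\mathbf y)\big|\le\frac{10(1+\beta^{-2})}{\sqrt{n\pi_1}}.\tag{5}$$

*Consequently, for any $\epsilon,\eta>0$ and all $n>100(1+\beta^{-2})^2/(\pi_1\epsilon^2\eta^2)$:*

*(a) With probability at least $1-\eta$,*

$$\mathrm E[F_\beta(t^*(\mathbf x),\mathbf y)\mid\mathbf x]\le \mathrm E[F_\beta(\mathbf s^*(\mathbf x),\mathbf y)\mid\mathbf x]<\mathrm E[F_\beta(t^*(\mathbf x),\mathbf y)\mid\mathbf x]+\epsilon.$$

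*(b) With probability at least $1-\eta$, $\;|F_\beta(t^*(\mathbf x),\mathbf y)-F_\beta(\mathbf s^*(\mathbf x),\mathbf y)|<\epsilon$.*

Under constraint (4), parts (a) and (b) are Theorem 8 of Ye et al. As in their proof, the required sample size depends on the distribution only through $\pi_1$. The law of $p(X)$ may have atoms, even when (4) is dropped. The proof is unchanged if $\mathcal T$ also contains the rules $\mathrm I(p(x)\ge d)$.

### 2.4. Dependence on the Confidence Level

Markov's inequality makes the sample size above polynomial in $1/\eta$, whereas the concentration bounds in the original proof yield a logarithmic dependence. The theorem asserts no particular dependence, but our decomposition also gives the logarithmic one.

**Proposition 4.** *For $\epsilon>0$ and $\eta\in(0,1)$, parts (a) and (b) of Theorem 3 also hold for all $n>50(1+\beta^{-2})^2\ln(2/\eta)/(\pi_1\epsilon)^2$.*

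## 3. Conclusion

We proved the asymptotic equivalence of EUM and DTA for i.i.d. binary data with a known distribution and $\pi_1>0$. The only property of the DTA prediction we used is that its conditional expected score is at least that of the optimal threshold. The bound (5) is governed by $n\pi_1$, the expected number of positive test examples. It says nothing when this number is small, which is a regime where Ye et al. observed an advantage for DTA. We have not treated estimated probabilities or metrics other than $F_\beta$.

## Appendix. Proofs

*Proof for Lemma 1.* Since $\mathrm I_\delta\in\mathcal T$, we have $F_\beta(\mathrm I_\delta)\le F^*$. By (1), $\mathrm E[g(\mathrm I_\delta(X),Y)]\le0=\mathrm E[g(t^*(X),Y)]$. Applying (3) and conditioning on $X$ gives

$$\mathrm E\big[(\mathrm I_\delta(X)-t^*(X))(p(X)-\delta)\big]\le0.$$

The integrand is nonnegative, because $\mathrm I_\delta(x)$ maximizes $s\,(p(x)-\delta)$ over $s\in\{0,1\}$. It therefore vanishes almost surely, so $t^*(X)$ is almost surely a maximizer too. □

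*Proof for Lemma 2.* Write $\mathbf s=\mathbf s(\mathbf x)$, $\mathbf t=t^*(\mathbf x)$, $p_i=p(x_i)$ and $\Delta=F_\beta(\mathbf s,\mathbf y)-F_\beta(\mathbf t,\mathbf y)$. Let

$$Z=\langle g(t_i,y_i)\rangle,\qquad M=\langle(s_i-t_i)(y_i-p_i)\rangle.$$

By (3) and Lemma 1, almost surely

$$\langle g(s_i,y_i)\rangle=Z+M+\langle(s_i-t_i)(p_i-\delta)\rangle\le Z+M.\tag{6}$$

For any prediction, the factor $\langle w\rangle$ in (2) is at least $c\bar y$. Applying (2) to $\mathbf s$ and to $\mathbf t$ thus gives

$$c\bar y\,(F_\beta(\mathbf s,\mathbf y)-F^*)_+\le|Z|+|M|,\qquad c\bar y\,|F_\beta(\mathbf t,\mathbf y)-F^*|\le|Z|.$$

Hence $c\bar y\Delta_+\le2|Z|+|M|$. Since $0\le c\Delta_+\le1$, it follows that

$$c\pi_1\Delta_+\le2|Z|+|M|+|\bar y-\pi_1|.\tag{7}$$

We bound the three second moments.

- By (1), the i.i.d. terms of $Z$ have mean zero. Each is the difference of the $[0,1]$-valued variables $t_iy_i$ and $F^*w(t_i,y_i)$, whose common mean is at most $\pi_1$. So $\mathrm E[g(t_i,y_i)^2]\le\mathrm E|g(t_i,y_i)|\le2\pi_1$, and $\mathrm E[Z^2]\le2\pi_1/n$.
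- Given $\mathbf x$, the coefficients $s_i-t_i\in[-1,1]$ are fixed and the $y_i$ are independent with means $p_i$. So $\mathrm E[M^2\mid\mathbf x]\le n^{-2}\sum_ip_i$, and $\mathrm E[M^2]\le\pi_1/n$.
- Finally, $\mathrm E[(\bar y-\pi_1)^2]=\pi_1(1-\pi_1)/n\le\pi_1/n$.

Taking expectations in (7) and using $\mathrm E|V|\le\sqrt{\mathrm E[V^2]}$ gives $c\pi_1\mathrm E[\Delta_+]\le(2\sqrt2+2)\sqrt{\pi_1/n}$. The claim follows because $2\sqrt2+2<5$ and $1/c=1+\beta^{-2}$. □

*Proof for Theorem 3.* Let $\Delta=F_\beta(\mathbf s^*(\mathbf x),\mathbf y)-F_\beta(t^*(\mathbf x),\mathbf y)$. The vector $t^*(\mathbf x)$ satisfies (4), so it is a candidate in either maximization. Hence $\mathrm E[\Delta\mid\mathbf x]\ge0$, which is the first inequality in (a). It also gives

$$\mathrm E|\Delta|=2\mathrm E[\Delta_+]-\mathrm E[\Delta]\le2\mathrm E[\Delta_+],$$

and Lemma 2 yields (5).

For the stated $n$, (5) gives $\mathrm E|\Delta|<\epsilon\eta$. Thus the nonnegative variables $\mathrm E[\Delta\mid\mathbf x]$ and $|\Delta|$ both have mean below $\epsilon\eta$. By Markov's inequality, each is less than $\epsilon$ with probability at least $1-\eta$. This proves (a) and (b). □

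The equivalence theorem is now proved, and nothing above depends on the two remaining items.

*Proof for Proposition 4.* Keep the notation of Lemma 2, with $\mathbf s=\mathbf s^*(\mathbf x)$. Let

$$W=c\pi_1+(1-c)\langle s_i\rangle,\qquad L=\langle(t_i-s_i)(p_i-\delta)\rangle/W.$$

Both depend only on $\mathbf x$. We have $W\ge c\pi_1$, and $L\ge0$ almost surely by Lemma 1. Since $\langle w(s_i,y_i)\rangle=W+c(\bar y-\pi_1)$, identity (2) and the equality in (6) give

$$W\big(F_\beta(\mathbf s,\mathbf y)-F^*+L\big)=Z+M-c\,(F_\beta(\mathbf s,\mathbf y)-F^*)(\bar y-\pi_1).$$

The same identity holds for $\mathbf t$, with its own $W$ and with $L=M=0$. Together they imply

$$|\Delta+L|\le\frac{5U}{c\pi_1},\qquad\text{where } U=\frac{2|Z|+|M|+2|\bar y-\pi_1|}{5}.$$

So the nonnegative variables $\mathrm E[\Delta\mid\mathbf x]$ and $L$ have sum at most $5\mathrm E[U\mid\mathbf x]/(c\pi_1)$. With $K=(U+\mathrm E[U\mid\mathbf x])/2$, both $|\Delta|$ and $\mathrm E[\Delta\mid\mathbf x]$ are therefore at most $10K/(c\pi_1)$.

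Hoeffding's lemma (Hoeffding, 1963) states that a mean-zero variable $A$ confined to an interval of length one satisfies $\mathrm E[e^{\lambda A}]\le e^{\lambda^2/8}$ for all real $\lambda$. Each $V\in\{Z,M,\bar y-\pi_1\}$ is an average of $n$ independent variables of this kind. For $M$ this holds conditionally on $\mathbf x$, and for $Z$ we use $-F^*\le g\le1-F^*$. Hence $\mathrm E[e^{\lambda|V|}]\le2e^{\lambda^2/(8n)}$ for $\lambda>0$.

Now $K$ is a convex combination of the three variables $|V|$ and their conditional expectations. By Jensen's inequality, $\mathrm E[e^{\lambda K}]$ obeys the same bound. Markov's inequality with $\lambda=4nu$ gives $\mathrm P(K\ge u)\le2e^{-2nu^2}$. For $u=c\pi_1\epsilon/10$ and the stated $n$, this is less than $\eta$. □

*Existence of $t^*$.* The theorem of Ye et al. presupposes a maximizer. The following standard argument (Zhao et al., 2013; Chzhen, 2019) supplies one. The function $\phi(d)=\mathrm E[(p(X)-d)_+]-\beta^2\pi_1d$ is continuous, with $\phi(0)>0>\phi(1)$, so it has a root $d\in(0,1)$. For any classifier $\theta$,

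$$\mathrm E[\theta(X)Y]-d\big(\beta^2\pi_1+\mathrm E[\theta(X)]\big)=\mathrm E[\theta(X)(p(X)-d)]-\beta^2\pi_1d\le\phi(d)=0,$$

with equality for $\theta=\mathrm I_d$. Thus $F_\beta(\theta)\le(1+\beta^2)d=F_\beta(\mathrm I_d)$. □
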